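# Monotone Learning with Optimal Regret in Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Viering et al. (2019) asked whether a learner can be guaranteed never to get worse with more data. For classification the answer is known to be yes. We study the question for a learner that has to explore: *can a $K$-armed bandit algorithm have optimal regret while its expected reward never decreases from one round to the next?* Earlier guarantees of this kind hold only on average over a prior, need to know the gaps, or miss the optimal rates.

We give two results. First, we construct an algorithm that is exactly monotone on every instance and does not know the horizon. Its regret is $O(\sqrt{KT})$ for all $T$, and it attains the Lai–Robbins constant on Bernoulli instances with a unique best arm. Second, we show that monotonicity is exponentially expensive in reinforcement learning. In deterministic environments with $A$ actions and $H$ steps, the optimal regret of a monotone algorithm is $\Theta(\min\{T,\sqrt{A^HT}\})$.

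## 1 Introduction

A learner is *monotone* if its expected performance never deteriorates as it receives more data. Devroye et al. (1996) asked whether a universally consistent classifier can be monotone, and Viering et al. (2019) raised monotonicity as a general open problem. Pestov (2022) and Bousquet et al. (2022) constructed monotone classifiers.

The property has a direct meaning in bandit problems, where each round serves one user: nobody gains by arriving earlier. A Bayesian version is a standing assumption in the theory of competition between learning firms (Mansour et al., 2018).

Exploration makes the property hard to obtain. A supervised learner can test a new hypothesis on held-out data while it keeps using the old one. A bandit algorithm is charged for every test, and it must keep returning to arms that look bad.

We show that monotonicity nevertheless costs nothing under the two standard criteria, the minimax rate and the asymptotic instance-dependent constant. We then show that this fails once exploration takes several steps. Table 1 compares the bandit guarantees.

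**Table 1: Existing and new guarantees for $K$-armed bandits.**

| Algorithm | Monotone | Tuned to | Regret |
|---|---|---|---|
| kl-UCB++ (Ménard and Garivier, 2017) | no guarantee | horizon | $O(\sqrt{KT})$, Lai–Robbins constant |
| Thompson sampling (Sellke and Slivkins, 2021) | on average over an independent prior | prior | $O(\sqrt{KT})$, Bayesian |
| Gradient bandit (Mei et al., 2023) | for a gap-dependent step size | gaps | $O(\log T)$, instance-dependent factor |
| LB-Prod (Zimmert and Marinov, 2024) | on every instance (see Section 2.2) | horizon | $O(\sqrt{KT\log T})$ |
| **This work** | on every instance | nothing | $O(\sqrt{KT})$, Lai–Robbins constant |

**Organization.** Section 2 gives the setting and earlier work. Section 3 presents the bandit result, and Section 4 treats deterministic reinforcement learning. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem setting

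There are $K\ge2$ arms. Arm $j$ has an unknown reward distribution on $[0,1]$ with mean $\mu_j$. In each round $t=1,2,\dots$:

1. The learner picks an arm $I_t$, possibly at random.
2. It receives and observes an independent reward from that arm.

The learner is not given a horizon. Let $*$ be a best arm, and put $\Delta_j=\mu_*-\mu_j$ and $\Delta_{\min}=\min_{j\ne *}\Delta_j$. Let $\sigma=\max_j\Delta_j$ be the spread of the means and $\bar\mu$ their average. The per-round and cumulative regret are
$$\rho_t=\mathbb E[\Delta_{I_t}],\qquad R_T=\sum_{t=1}^T\rho_t .$$
We write $\mathrm{kl}(p,q)$ for the relative entropy between Bernoulli distributions.

**Definition 1 (Monotonicity).** An algorithm is *monotone* if $\rho_{t+1}\le\rho_t$ for every $t\ge1$ on every instance.

The bandit form of the monotonicity problem, which to our knowledge has remained open, is:

**what is the smallest regret that a monotone algorithm can achieve?**

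### 2.2 Best existing results

Every algorithm has worst-case regret $\Omega(\sqrt{KT})$ for $T\ge K$ (Auer et al., 2002). On Bernoulli instances with a unique best arm, an algorithm whose regret is always subpolynomial satisfies (Lai and Robbins, 1985)
$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ \ge\ C(\mu):=\sum_{j\ne *}\frac{\Delta_j}{\mathrm{kl}(\mu_j,\mu_*)} .$$

The classical route to monotonicity is *absolute expediency* (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). The algorithm draws $I_t$ from a distribution $x_t$ determined by the history $\mathcal F_{t-1}$, and on every instance
$$\mathbb E[\langle x_{t+1},\mu\rangle\mid\mathcal F_{t-1}]\ge\langle x_t,\mu\rangle .\tag{1}$$
LB-Prod was designed for a different purpose, but it satisfies (1) because its mean update is a preconditioned gradient step. Its bound of $O(\sqrt{KT\log T})$ for known $T$ is the best worst-case guarantee we know for a monotone algorithm.

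### 2.3 Related work

Mhammedi (2021) obtains monotonicity with high probability in supervised learning. Bousquet et al. (2022) obtain it in expectation, paying for rare bad updates by gradually withdrawing random guesses. Our Algorithm 2 uses this idea.

Our basic update linearizes mirror descent with the $1/2$-Tsallis entropy (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). Zimmert and Marinov (2024) use a biased linearization of the same method. Our second-moment recursion is the standard one for multiplicative cascades (Kahane and Peyrière, 1976).

We also use Bernoulli resampling, which makes the law of the data depend on the means alone. Agrawal and Goyal (2012) use it for Thompson sampling, and Wu and Wang (2025) use it to order selection probabilities by the means. Jin et al. (2021) reach the Lai–Robbins constant with batched exploration, without a monotonicity guarantee.

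## 3 Main Result for the Open Problem

### 3.1 A monotone algorithm with optimal regret

**One-step improvement is not enough.** The classical route cannot reach the optimal rate. The proof is in Appendix E.

**Proposition 1.** For $K=2$, every horizon-free algorithm satisfying (1) has $\sup_\mu R_T/\sqrt T\to\infty$, where the supremum is over Bernoulli instances.

The reason is that under (1), $x_t$ is a martingale when the arms are tied. It therefore converges and stops responding to data.

**A new algorithm with averaging and replay.** We remove accumulated noise by averaging two independent copies of the learning process. This leaves the expected reward unchanged. Producing the copies means repeating poor early rounds, so we start them at a random time and fill the other rounds with replays.

> **Algorithm 1: Base.** Let $\ell_n=16^nK$ and $\eta_n=1/(5\sqrt{\ell_n})$.
>
> **Step$(x,\eta)$.** Put $w_j=x_j^{3/2}$ and $W=\sum_jw_j$. Pull $I\sim x$, observe the reward $Y$, and replace $x$ by
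> $$x'=x+\eta Y\sqrt{x_I}\,(e_I-w/W).$$
>
> **Run$(0)$.** Pull $K$ independent uniform arms and return the uniform distribution.
>
> **Run$(n)$**, for $n\ge1$, makes $\ell_n$ pulls:
> 1. Execute two independent copies of Run$(n-1)$, alternating their pulls.
> 2. Let $x$ be the average of the two returned distributions.
> 3. Apply Step$(x,\eta_n)$ a total of $\ell_n-2\ell_{n-1}$ times and return $x$.
>
> **Schedule.** Stage $0$ executes Run$(0)$. Stage $n\ge1$ has $2\ell_n$ rounds and draws $U$ uniformly from $\{0,\dots,\ell_n-1\}$. In its round $\tau$, let $s\in\{1,\dots,\ell_n\}$ satisfy $s\equiv\tau-U \pmod{\ell_n}$.
> - If $\tau\le U$, replay the arm of pull $\lceil s/16\rceil$ of the previous stage's run.
> - If $U<\tau\le U+\ell_n$, make pull $s$ of a fresh Run$(n)$.
> - If $\tau>U+\ell_n$, replay the arm of pull $s$ of that run.
>
> Rewards from replays are ignored.

**Extending the algorithm to the optimal constant.** Base is monotone and minimax optimal. To obtain logarithmic regret, we pause it whenever separate tests certify a best arm. Define
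$$L_k=2^{k^2},\quad M_k=k^7,\quad f_k=\ln L_{k+2},\quad \varepsilon_k=k^{-1/4},\quad q_k=\frac{KM_k}{L_k},\quad \delta_k=\frac{2KM_k}{L_{k+2}} .$$
Fix $k_0\ge4$, depending only on $K$, such that all $k\ge k_0$ satisfy
$$q_k\le\frac1{2L_{k-1}},\qquad \delta_k\le\frac1{2560\,kK^4M_k^2L_k},\qquad M_k\ge8k^2(k+1)^2f_{k+1}.\tag{2}$$
Such a $k_0$ exists because $L_{k+1}/L_k$ grows exponentially and $f_k=O(k^2)$.

Each arm $j$ has a list of $N_j$ test bits, initially empty. Let $\hat\mu_{j,u}$ be the mean of its first $u$ bits, and let $\hat\mu_j=\hat\mu_{j,N_j}$. The *level-$k$ intervals* of arm $j$ are
$$\{p\in[0,1]:\ u\,\mathrm{kl}(\hat\mu_{j,u},p)\le f_k\},\qquad 1\le u\le N_j .$$
Let $\mathrm{Lo}_k(j)$ be their largest left endpoint and $\mathrm{Up}_k(j)$ their smallest right endpoint. Arm $a$ is *$k$-certified* if $\mathrm{Lo}_k(a)\ge \mathrm{Up}_k(j)+1/k$ for all $j\ne a$. No arm is certified while the lists are empty, and adding bits never destroys a certificate.

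Let $\mathrm{kl}_+(p,q)$ equal $\mathrm{kl}(p,q)$ if $p<q$ and $0$ otherwise. Division by $0$ gives $\infty$.

> **Algorithm 2.** For $k=k_0,k_0+1,\dots$, play an epoch of $L_k$ rounds:
> 1. If some arm is $k$-certified, choose such an arm $a$ uniformly. The epoch is then *committed* to $a$. Otherwise it is *default*.
> 2. If the epoch is committed and $a$ is also $(k+1)$-certified, the epoch is *cheap*. In that case set $m_a=M_k$, and for $j\ne a$ set
> $$n_j=\left\lceil\frac{f_{k+2}}{\mathrm{kl}_+(\hat\mu_j+\varepsilon_k,\ \hat\mu_a-\varepsilon_k)}\right\rceil,\qquad m_j=\min\{M_k,\max\{1,n_j-N_j\}\}.$$
> In every other epoch set $m_j=M_k$ for all $j$.
> 3. Assign $m_j$ *tests* of each arm $j$ to distinct rounds of the epoch, uniformly at random. A test pulls $j$, observes $Y$, and draws a Bernoulli$(Y)$ bit. The bit is appended to the list of $j$ unless that list already has $M_k$ bits.
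> 4. In each remaining round, pull $a$ if the epoch is committed. Otherwise advance Base by one round.

A single copy of Base is used throughout, and it sees only its own rounds.

**Theorem 1 (Main result: monotonicity at the optimal rates).** Algorithm 2 has the following properties.

1. It is monotone.
2. On every instance and for all $t$, $\rho_t=O(\sqrt{K/t})$ with a universal constant. Hence $R_T=O(\sqrt{KT})$ for all $T$.
3. If the best arm is unique, then $\limsup_{T\to\infty}R_T/\ln T\le C(\mu)$.

**Remark 1.** Parts 2 and 3 match the lower bounds of Section 2.2, which also apply to non-monotone algorithms. Part 2 bounds every individual round. Part 3 holds for all rewards in $[0,1]$, and its constant is optimal for Bernoulli rewards. We have not optimized the universal constant or the lower-order terms.

### 3.2 Proof of Theorem 1

**Lemmas for the base algorithm.** The first two lemmas are proved in Appendices A and B.

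**Lemma 1 (One step).** Let $x$ be a distribution with positive entries and let $\eta\le1/(5\sqrt K)$. Put $\mu_w=\langle w,\mu\rangle/W$, $u_j=x_j'/x_j-1$ and $\Phi(x)=x_*^{-1/2}+\sum_j\sqrt{x_j}$. Then $x'$ is a distribution with positive entries, and:

- (a) $u_j\ge-1/5$, $\ \mathbb Eu_j=\eta\sqrt{x_j}(\mu_j-\mu_w)$, and $\mathbb Eu_j^2\le2\eta^2$;
- (b) $\mathbb E\langle x'-x,\mu\rangle=\eta\sum_jw_j(\mu_j-\mu_w)^2\ge0$;
- (c) $\mathbb E\Phi(x')\le(1+2\eta^2)\Phi(x)-\frac\eta2\langle x,\Delta\rangle$.

**Lemma 2 (One run).** Let $r_n(s)$ be the expected gap of pull $s$ of Run$(n)$. Then:

- (a) $r_n$ is non-increasing, and $r_n(s)\le r_{n-1}(\lceil s/16\rceil)$ for $n\ge1$ and $s\le\ell_n$;
- (b) $\bar r_n:=\frac1{\ell_n}\sum_sr_n(s)\le88\sqrt{K/\ell_n}$.

**Lemma 3 (Base).** Base is monotone, and its regret in its round $t$ is at most $610\sqrt{K/t}$. Its gain $g(t):=\mathbb E\mu_{I_t}-\bar\mu$ is nonnegative, and $g(t)\ge\sigma^2/(80K^2)$ for $t\ge33K$.

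*Proof.* Fix round $\tau$ of stage $n\ge1$. The index $s$ is uniform and independent of the transcripts of the runs. Moreover, $\tau\le U$ holds exactly when $s>\tau$. So the regret of this round is
$$\frac1{\ell_n}\Big(\sum_{s\le\min\{\tau,\ell_n\}}r_n(s)+\sum_{\tau<s\le\ell_n}r_{n-1}(\lceil s/16\rceil)\Big).$$
By Lemma 2(a), this is non-increasing in $\tau$. It equals $\bar r_{n-1}$ at $\tau=0$ and $\bar r_n$ at $\tau=2\ell_n$. Every round of stage $0$ has regret $\bar r_0$ and gain $0$. This proves monotonicity and $g\ge0$.

A round $t$ of stage $n\ge1$ has $t\le3\ell_n=48\ell_{n-1}$. Its regret is therefore at most $\bar r_{n-1}\le88\sqrt{48K/t}\le610\sqrt{K/t}$. In stage $0$ the bound is trivial.

The first Step of Run$(1)$ starts from the uniform distribution. By Lemma 1(b), it gains at least $\eta_1K^{-3/2}\sigma^2/2=\sigma^2/(40K^2)$. At least half of the pulls of Run$(1)$ come after it, and stage $1$ ends in round $33K$. ∎

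**A lemma for the certificates.** Regard the stored bits of arm $j$ as a prefix of an infinite i.i.d. Bernoulli$(\mu_j)$ sequence. Let $\mathcal W$ consist of these sequences and the randomness used in line 1 of Algorithm 2. Then $\mathcal W$ determines the type and the test counts of every epoch. The variable $\mathcal W$, the randomness that places the tests, and the transcript of Base are mutually independent.

Let $G_k$ be the event that $u\,\mathrm{kl}(\hat\mu_{j,u},\mu_j)\le f_k$ for all $j$ and all $u\le M_k$. The next lemma is proved in Appendix C.

**Lemma 4 (Certificates).** For $k\ge k_0$ we have $\mathbb P[G_k^c]\le\delta_k$. On $G_k$:

- (a) if epoch $i\in\{k,k+1\}$ is committed to $a$, then $a=*$ and $\Delta_{\min}\ge1/i$;
- (b) if $\Delta_{\min}\ge1/k$, then epoch $k+1$ is committed.

In particular, on $G_k$ a committed epoch $k$ is followed by a committed epoch.

*Proof of Theorem 1, part 1.* The *gain* of a round is its expected reward minus $\bar\mu$. We show that it never decreases. We may assume $\sigma>0$.

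**Inside an epoch.** Condition on $\mathcal W$. In a committed epoch, the pulled arm has the same law in every round.

In a default epoch $k$, all arms are tested equally often, so tests contribute no gain. Suppose Base has played $s_0$ rounds before the epoch. Round $\tau$ then has gain $(1-q_k)\,\mathbb E\,g(s_0+1+J_\tau)$. Here $J_\tau$ counts the earlier non-test rounds of the epoch, given that round $\tau$ is not a test. It is hypergeometric with $\tau-1$ draws from a fixed population, so it increases stochastically with $\tau$. Since $g$ is non-decreasing, so is the gain.

**Between epochs $k$ and $k+1$.** Given $\mathcal W$, let $D$ be the gain of the first round of epoch $k+1$ minus the gain of the last round of epoch $k$. Then $|D|\le\sigma$, and we must show $\mathbb ED\ge0$.

Let $S$ be the number of rounds of Base up to the end of epoch $k$. The first epoch is default, so (2) gives $S\ge33K$. It also gives $q_k-q_{k+1}\ge1/L_k$. We can write
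$$D=V_{k+1}-V_k+D',$$
$$D'=\mathbf 1\{k+1\text{ default}\}(1-q_{k+1})g(S+1)-\mathbf 1\{k\text{ default}\}(1-q_k)g(S).$$
Here $V_i$ is the per-round gain of epoch $i$ if that epoch is committed, and $V_i=0$ otherwise.

*Case 1: $\sigma\ge1/(2k)$.* On $G_k$, Lemma 4 leaves two possibilities.

- Both epochs are default. Then $D\ge g(S)/L_k\ge\sigma^2/(80K^2L_k)$.
- Epoch $k+1$ is committed to $*$. Its rounds have regret at most $q_{k+1}\sigma\le\sigma/(2L_k)$. Epoch $k$ tests the worst arm at least once, so its rounds have regret at least $\sigma/L_k$. Hence $D\ge\sigma/(2L_k)$.

Since $\mathbb P[G_k]\ge1/2$, (2) yields
$$\mathbb ED\ge\frac{\sigma^2}{160K^2L_k}-\delta_k\sigma\ge\sigma\Big(\frac1{320kK^2L_k}-\delta_k\Big)\ge0 .$$

*Case 2: $\sigma<h:=1/(2k)$.* By Lemma 4(a), all epochs up to $k+1$ are default with probability at least $1-\sum_{i\ge k_0}\delta_i\ge1/2$. On that event $S$ takes its largest possible value $s^\circ$, and $D'\ge g(s^\circ)/L_k$.

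In general, $D'\ge0$ whenever epoch $k+1$ is default. The remaining event has probability at most $\delta_k$, and on it $D'\ge-g(s^\circ)$. Therefore
$$\mathbb ED'\ge g(s^\circ)\Big(\frac1{2L_k}-\delta_k\Big)\ge\frac{\sigma^2}{320K^2L_k}.\tag{3}$$

It remains to bound $|\mathbb EV_i|$ by a quantity of order $\sigma^2$, for $i\in\{k,k+1\}$. Let $p$ be the law of the pulled arm in epoch $i$ when it is committed. Keeping $\mu$ fixed, define
$$F(\nu)=\mathbb E_\nu\big[\mathbf 1\{i\text{ committed}\}\,(\langle p,\mu\rangle-\bar\mu)\big],$$
where $\mathbb E_\nu$ draws the test bits with means $\nu\in[0,1]^K$. Then $F(\mu)=\mathbb EV_i$, and $F$ has three properties:

1. It is a polynomial of degree at most $KM_k$, since the integrand reads at most $M_k$ bits per arm.
2. It vanishes when all coordinates of $\nu$ are equal, since Algorithm 2 treats the arms symmetrically.
3. It satisfies $|F(\nu)|\le\sigma\delta_k$ when $\nu$ has spread at most $h$, by Lemma 4(a) applied to $\nu$.

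Let $c=\min_j\mu_j$ if this is at most $1/2$, and let $c=\max_j\mu_j$ otherwise. For $z\in[0,h]$, the point $\nu(z)=c\mathbf 1+(z/\sigma)(\mu-c\mathbf 1)$ lies in $[0,1]^K$ and has spread $z$. Also $\nu(\sigma)=\mu$.

The Markov brothers' inequality states that a real polynomial $P$ of degree at most $d$ satisfies $\max_{[0,h]}|P'|\le(2d^2/h)\max_{[0,h]}|P|$. Applying it to $P(z)=F(\nu(z))$ and using $P(0)=0$ gives
$$|\mathbb EV_i|\le4kK^2M_k^2\,\delta_k\,\sigma^2\le\frac{\sigma^2}{640K^2L_k}.$$
Together with (3), this shows $\mathbb ED\ge0$. ∎

*Proof of Theorem 1, part 2.* Let $t$ be round $\tau$ of epoch $k$, so $t\le2L_k$. We exclude three events:

- round $t$ is a test, which has probability at most $q_k$;
- more than half of the first $\tau$ rounds of the epoch are tests, which has probability at most $2q_k$;
- $k>k_0$ and $G_{k-1}$ fails, which has probability at most $\delta_{k-1}$.

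By (2), their total probability is at most $4/L_{k-1}\le4L_k^{-1/2}\le4\sqrt{2/t}$.

Outside these events, a committed epoch pulls $*$. Suppose instead that epoch $k$ is default. If $k>k_0$, then epoch $k-1$ was default too, so Base is in a round of index at least $\tau/2+L_{k-1}/2\ge t/4$. If $k=k_0$, the index is at least $t/2$.

The excluded events and this index are independent of the transcript of Base. Lemma 3 therefore gives $\rho_t\le1220\sqrt{K/t}+4\sqrt{2/t}$. ∎

Part 3 is proved in Appendix D.

## 4 Optimal Rate for Deterministic Reinforcement Learning

Monotone improvement is also a long-standing goal in policy optimization (Kakade and Langford, 2002). We now ask whether Theorem 1 extends to that setting.

Consider episodic Markov decision processes (MDPs) with $A\ge2$ actions, $H$ steps, a fixed initial state and unknown deterministic transitions. Rewards are drawn independently given the step, state and action, and the total reward of an episode lies in $[0,1]$. Let $\rho_t$ be the optimal value minus the expected reward of episode $t$. Definition 1 applies unchanged.

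### 4.1 Lower bound for the deterministic setting

**Theorem 2 (Lower bound).** For every monotone algorithm and every $T$, some deterministic MDP with two states per step has
$$R_T\ge\tfrac1{48}\min\{T,\sqrt{A^HT}\}.$$

*Proof.* We use the standard combination lock. Put $K=A^H$ and $d=\frac1{12}\min\{1,\sqrt{K/T}\}$. For an action sequence $a$, the state records whether all actions so far agree with $a$. The only reward comes after the last action. In the MDP $\mathcal M_a^\pm$, it is Bernoulli$(\frac12\pm d)$ if the learner played $a$, and Bernoulli$(\frac12)$ otherwise.

Let $p_a$ be the probability that the first episode plays $a$ in $\mathcal M_a^\pm$. It equals the probability of playing $a$ when the learner is shown the agreeing state at every step. Hence $\sum_ap_a=1$, and we fix $a$ with $p_a\le1/K$.

Let $N$ count the episodes up to $T$ that play $a$. In $\mathcal M_a^-$ we have $\rho_t=d\cdot\mathbb P[\text{episode }t\text{ plays }a]$. Monotonicity therefore forces $\mathbb E_-N\le T/K$.

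By the chain rule, the relative entropy between the transcripts in $\mathcal M_a^-$ and $\mathcal M_a^+$ is
$$\mathbb E_-N\cdot\mathrm{kl}(\tfrac12-d,\tfrac12+d)\le16d^2T/K\le\tfrac19 .$$
Pinsker's inequality gives $\mathbb E_+N/T\le1/K+\sqrt{1/18}\le3/4$. The regret in $\mathcal M_a^+$ is thus at least $dT/4$. ∎

### 4.2 Upper bound for the deterministic setting

**Theorem 3 (Main result 2: optimal rate for deterministic MDPs).** Some horizon-free monotone algorithm has $R_T=O(\min\{T,\sqrt{A^HT}\})$ on all deterministic MDPs. This rate is optimal among monotone algorithms.

*Proof.* With deterministic transitions, some fixed action sequence is optimal. Apply Theorem 1 with the $A^H$ sequences as arms. Optimality follows from Theorem 2. ∎

**Remark 2.** Without monotonicity, regret $\tilde O(\sqrt T)$ is achievable with factors polynomial in $H$, $A$ and the number of states (Azar et al., 2017). So any algorithm that explores efficiently must sometimes lower its expected reward. In bandits, the initial uniform policy already tries every arm often enough. In an MDP, it may reach some state with exponentially small probability.

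## 5 Conclusion

A bandit algorithm can be exactly monotone while attaining the minimax rate in every round and the Lai–Robbins constant. One-step improvement rules cannot achieve this, and in reinforcement learning monotonicity has an exponential price.

Our logarithmic bound is asymptotic and assumes a unique best arm. Sharp finite-time gap-dependent bounds, including for tied best arms, remain open.

## A Proof of Lemma 1

The update preserves the sum of the coordinates. Its mean is
$$\mathbb E[x'-x]=\eta\sum_iw_i\mu_i(e_i-w/W),$$
whose $j$-th coordinate is $\eta w_j(\mu_j-\mu_w)$. This gives (b) and the formula for $\mathbb Eu_j$.

Next,
$$u_j=\eta Y\Big(\frac{\mathbf 1\{I=j\}}{\sqrt{x_j}}-\frac{\sqrt{x_Ix_j}}W\Big).$$
Jensen's inequality gives $W\ge K^{-1/2}$, so $u_j\ge-\eta\sqrt K\ge-1/5$. In particular $x'$ has positive entries. The bracket is a difference of two nonnegative terms, so
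$$\mathbb Eu_j^2\le\eta^2\Big(1+\frac{x_j\sum_ix_i^2}{W^2}\Big)\le2\eta^2 .$$
The last step uses $x_j\sum_ix_i^2\le(\max_ix_i)^{3/2}W\le W^2$. This proves (a).

For $u\ge-1/5$ we have $(1+u)^{-1/2}\le1-u/2+u^2$ and $\sqrt{1+u}\le1+u/2$. Hence
$$\mathbb E(x'_*)^{-1/2}\le(1+2\eta^2)x_*^{-1/2}-\tfrac\eta2(\mu_*-\mu_w),$$
$$\mathbb E\sum_j\sqrt{x_j'}\le\sum_j\sqrt{x_j}+\tfrac\eta2(\langle x,\mu\rangle-\mu_w).$$
Adding the two inequalities proves (c). ∎

## B Proof of Lemma 2

**Part (a).** Let $r_n^{\rm out}=\mathbb E\langle x,\Delta\rangle$, where $x$ is the output of Run$(n)$. We show by induction that $r_n(1)\ge\dots\ge r_n(\ell_n)\ge r_n^{\rm out}$. For $n=0$ all these terms are equal.

For $n\ge1$ and $s\le2\ell_{n-1}$, we have $r_n(s)=r_{n-1}(\lceil s/2\rceil)$. Averaging preserves the mean, so $r_n(2\ell_{n-1}+1)=r_{n-1}^{\rm out}$. From then on the sequence is non-increasing by Lemma 1(b).

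This completes the induction. The same identities give $r_n(s)\le r_{n-1}(\lceil s/16\rceil)$.

**Part (b).** We first show that the best arm keeps enough mass. We construct a positive function $Z_n$ of the transcript of Run$(n)$ such that the output satisfies $x_*\ge Z_n/K$, and
$$\mathbb EZ_n=1,\qquad \operatorname{Var}Z_n\le\tfrac14,\qquad \mathbb EZ_n^{-1}\le9 .\tag{4}$$

Take $Z_0=1$. For $n\ge1$, let $Z$ and $Z'$ be the variables of the two independent copies, and put $\bar Z=(Z+Z')/2$. Then $\mathbb E\bar Z=1$ and $\mathbb E\bar Z^2\le9/8$.

Since $z^{-1/2}\le1+|1-z|z^{-1/2}$, the Cauchy–Schwarz inequality gives $\mathbb EZ^{-1/2}\le1+\sqrt{9/4}=5/2$. By $\bar Z\ge\sqrt{ZZ'}$ and independence,
$$\mathbb E\bar Z^{-1}\le(\mathbb EZ^{-1/2})^2\le25/4 .\tag{5}$$

For each Step in line 3 of Run$(n)$, define $v$ by
$$1+v=\frac{1+u_*}{1+\mathbb E[u_*\mid\text{past}]}.$$
Lemma 1(a) gives $\mathbb E[u_*\mid\text{past}]\in[0,1/5]$. So $1+v\le1+u_*$ and $v\ge-1/2$. Given the past, $v$ has mean $0$ and second moment at most $2\eta_n^2$. Also $(1+v)^{-1}\le1-v+2v^2$.

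Let $\Pi$ be the product of the factors $1+v$. There are at most $\ell_n$ of them, and $\ell_n\eta_n^2=1/25$. Conditionally on the two copies, we get
$$\mathbb E\Pi=1,\qquad \mathbb E\Pi^2\le e^{2/25},\qquad \mathbb E\Pi^{-1}\le e^{4/25}.$$
Put $Z_n=\bar Z\,\Pi$. Then $x_*\ge Z_n/K$, and (4) follows from $\frac98e^{2/25}\le\frac54$ and $\frac{25}4e^{4/25}\le9$.

By (5), the average $x$ formed in line 2 satisfies $\mathbb E\Phi(x)\le\frac52\sqrt K+\sqrt K\le4\sqrt K$. Divide the inequality of Lemma 1(c) for the $i$-th Step by $(1+2\eta_n^2)^i$ and sum over $i$. This bounds the expected regret of line 3 by
$$\frac2{\eta_n}\,e^{2/25}\cdot4\sqrt K\le44\sqrt{K\ell_n}.$$
Thus $\ell_n\bar r_n\le2\ell_{n-1}\bar r_{n-1}+44\sqrt{K\ell_n}$, with $\ell_0\bar r_0\le K$. Since $\sqrt{\ell_{n-1}}=\sqrt{\ell_n}/4$, induction gives $\ell_n\bar r_n\le88\sqrt{K\ell_n}$. ∎

## C Proof of Lemma 4

The Chernoff bound gives $\mathbb P[u\,\mathrm{kl}(\hat\mu_{j,u},\mu_j)>f_k]\le2e^{-f_k}$. A union bound over $j$ and $u$ gives $\mathbb P[G_k^c]\le\delta_k$.

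Until the start of epoch $k+1$, every list has at most $M_k$ bits. On $G_k$, all intervals of levels $k$ and $k+1$ available by then contain the true means. This proves (a).

For (b), suppose first that epoch $k$ is cheap. Then some arm is already $(k+1)$-certified, and it remains so.

Otherwise every list ends the epoch with $M_k$ bits. By Pinsker's inequality and (2), the level-$(k+1)$ interval with $u=M_k$ has length at most
$$\sqrt{2f_{k+1}/M_k}\le\frac1{2k(k+1)}.$$
Hence, for every $j\ne *$,
$$\mathrm{Lo}_{k+1}(*)-\mathrm{Up}_{k+1}(j)\ge\frac1k-\frac1{k(k+1)}=\frac1{k+1}.\qquad∎$$

## D Proof of Theorem 1, Part 3

Fix an instance with $\Delta_{\min}>0$.

**Rounds that are not tests.** For all large $k$, Lemma 4 shows that epoch $k$ is committed to $*$ on $G_{k-1}$. Its non-test rounds therefore contribute at most $L_k\delta_{k-1}=2KM_{k-1}L_k/L_{k+1}$ to the regret. This is summable in $k$.

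**Tests.** Let $E_k$ be the event that $|\hat\mu_{j,u}-\mu_j|\le\varepsilon_k/8$ for all $j$ and all $u\ge k$. Hoeffding's inequality gives $\mathbb P[E_k^c]=O(K\sqrt k\,e^{-\sqrt k/32})$. Let $\kappa$ be the last $k\ge k_0$ for which $E_k\cap G_k$ fails, with $\kappa=k_0$ if there is none. All moments of $\kappa$ are finite.

For $j\ne *$, define
$$\bar n_j(k)=\left\lceil \frac{f_{k+2}}{\mathrm{kl}_+(\mu_j+2\varepsilon_k,\ \mu_*-2\varepsilon_k)}\right\rceil .$$
Choose a deterministic $k_1>k_0$ such that, for all $k\ge k_1$ and $j\ne *$,
$$\sqrt{f_{k+2}/(2M_k)}\le\varepsilon_k/8,\qquad 2/k\le\varepsilon_k\le\Delta_{\min}/5,\qquad \bar n_j(k)\le M_k .$$
The first epoch stores $M_{k_0}$ bits per arm, and each later epoch adds at least one. So $N_j\ge k$ at the start of every epoch $k>k_0$.

We claim that at the end of every epoch $k>\max\{\kappa,k_1\}$,
$$\mathrm{Lo}_{k+2}(*)-\mathrm{Up}_{k+2}(j)\ge1/k\quad\text{for all }j\ne *.\tag{6}$$

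By $E_k$ and Pinsker's inequality, an arm with $M_k$ bits has a level-$(k+2)$ interval lying within $\varepsilon_k/4$ of its mean. If the epoch is not cheap, this applies to every arm, and (6) follows.

If the epoch is cheap, then $a=*$ by $G_k$. This arm ends with $M_k$ bits, so $\mathrm{Lo}_{k+2}(*)\ge\mu_*-\varepsilon_k/4$. Let $\hat\mu_j$ and $\hat\mu_*$ be the estimates at the start of the epoch. On $E_k$ we have $n_j\le\bar n_j(k)\le M_k$, so arm $j$ ends with $u=\max\{N_j+1,n_j\}$ bits.

Moreover, $\hat\mu_{j,u}\le\hat\mu_j+\varepsilon_k<\hat\mu_*-\varepsilon_k$. The choice of $n_j$ then gives $u\,\mathrm{kl}(\hat\mu_{j,u},\hat\mu_*-\varepsilon_k)\ge f_{k+2}$, and so
$$\mathrm{Up}_{k+2}(j)\le\hat\mu_*-\varepsilon_k\le\mu_*-7\varepsilon_k/8 .$$
This proves (6).

Intervals widen with the level, so (6) makes $*$ both $(k+1)$-certified and $(k+2)$-certified. By Lemma 4(a), every epoch after $k_2:=\max\{\kappa,k_1\}+1$ is therefore committed to $*$ and cheap.

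Up to epoch $k_2$, arm $j$ is tested at most $k_2^8$ times, and $\mathbb Ek_2^8<\infty$. In each later epoch $i$, all its test bits are stored, and $N_j$ grows to at most $\max\{N_j+1,\bar n_j(i)\}$. The expected number of tests of $j$ through epoch $k$ is thus at most
$$O(1)+k+\max_{k_1\le i\le k}\bar n_j(i)\le\Big(\frac1{\mathrm{kl}(\mu_j,\mu_*)}+o(1)\Big)f_{k+2}.$$
If round $T$ lies in epoch $k>k_0$, then $\ln T\ge(k-1)^2\ln2$, while $f_{k+2}=(k+4)^2\ln2$. Multiplying by $\Delta_j$ and summing over $j\ne *$ completes the proof. ∎

## E Proof of Proposition 1

Let $\mathbb P_d$ denote Bernoulli arms with means $(\frac12,\frac12+d)$, where $|d|<\frac12$. Let $y_t$ be the probability that $x_t$ assigns to arm $2$.

The drift $\mathbb E_d[y_{t+1}-y_t\mid\mathcal F_{t-1}]$ has the form $\alpha_t+\beta_td$, where $\alpha_t$ and $\beta_t$ depend only on the history. Condition (1) says that $d(\alpha_t+\beta_td)\ge0$.

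The laws $\mathbb P_d$ are equivalent on $\mathcal F_{t-1}$. Letting $d\to0$ through rationals from both sides therefore gives $\alpha_t=0$ almost surely. Hence $y_t$ is a bounded martingale under $\mathbb P_0$. Both $y_T$ and $\bar y_T=\frac1T\sum_{t\le T}y_t$ converge in $L^2(\mathbb P_0)$ to a limit $y_\infty$.

Fix $b>0$ and put $d=b/\sqrt T$. Over $T$ rounds, the likelihood ratio of $\mathbb P_{\pm d}$ to $\mathbb P_0$ has second moment at most $(1+4d^2)^T\le e^{4b^2}$. For fixed $m\le T$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_{\pm d}[\bar y_T-y_m]|\le e^{2b^2}\|\bar y_T-y_m\|_{L^2(\mathbb P_0)} .$$
Also $\mathbb E_{\pm d}\,y_m\to\mathbb E_0\,y_m$ as $T\to\infty$. Letting $T\to\infty$ and then $m\to\infty$ shows that $\mathbb E_{\pm d}\,\bar y_T\to\mathbb E_0\,y_\infty$.

The regrets on the two instances therefore sum to
$$dT\,(1-\mathbb E_d\,\bar y_T+\mathbb E_{-d}\,\bar y_T)=(1+o(1))\,b\sqrt T .$$
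Since $b$ is arbitrary, the claim follows. ∎
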